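# A Sharp Relation between the Generalized Coupon Collector and LRU Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**. For independent drawings among $N$ items of unequal popularity, Berthet proposed the asymptotic relation $MR[j]\cdot\Delta E[T_j]\approx1$ between the miss rate of an LRU cache of size $j$ and the expected time a coupon collector needs to go from $j$ to $j+1$ distinct items. We prove that, for every popularity and every $1\le j<N$,

$$MR\big[j+\lceil\tfrac14\ln j\rceil+6\big]\le\frac1{\Delta E[T_j]}\le MR[j],$$

and that the constant $1/4$ is optimal. Without a shift of the cache size the relation can fail: over all popularities, the range of the product is exactly $[1,1+H_j)$, where $H_j$ is the harmonic number. We also give an explicit condition on the popularity under which the product tends to 1.

# 1. Introduction

The Coupon Collector Problem (CCP) and the computation of the miss rate of a Least Recently Used (LRU) cache involve the same random set [Flajolet92]. Items are drawn independently among $N\ge2$ possibilities, item $i$ having probability $p_i>0$. This is the Independent Reference Model (IRM), which we assume throughout. The vector $\{p_i\}$ is the *popularity*, and EL (equally likely) designates the uniform one.

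A collector holds the first $j$ distinct items of the sequence, and needs $T_j$ drawings to obtain them. An LRU cache of size $j$ holds the last $j$ distinct items, and in steady state a request misses it with probability $MR[j]$. The question is how accurately $MR$ determines the difference $\Delta E[T_j]=E[T_{j+1}]-E[T_j]$.

### (i) Organization of the document

Our main result, Theorem 1, turns the relation $MR[j]\cdot\Delta E[T_j]\approx1$ of [Berthet17] into a two-sided inequality, valid for all popularities and all $1\le j<N$. The only loss is a shift of $\frac14\ln j+O(1)$ in the cache size, and no constant below $1/4$ is possible.

Section 2 expresses both quantities through one variable. Section 3 states the main result, the exact range of the product, and error bounds for the unshifted relation. Section 4 deals with the Working Set estimate from which the relation was first derived. Sections 5 and 6 contain the conclusion and the references. The proofs are in the Appendices, Sections 7 to 11.

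### (ii) Main reference works

The closest work is [Berthet17]. It checks the relation exactly for EL. For a general popularity, it combines Fagin's approximation of the miss rate with the claim that $j-e^{-\gamma}<WS(E[T_j])<j$ for large $j$, where $WS$ is the Working Set function and $\gamma$ is Euler's constant. The last step differentiates an asymptotic equivalence, and no error bound is obtained. We show that both the unshifted relation and the upper bound on $WS$ fail for some popularities, and we prove replacements that hold for all of them.

The approximation of [Fagin77] and its characteristic-time variant are studied in [Fricker12] and [Jiang18]. The latter bounds the error on hit probabilities by $O(\sqrt{\ln j/j})$, for request processes more general than IRM and under regularity assumptions. Such additive estimates do not bound $\Delta E[T_j]$, and they say little when the miss rate is small. We know of no earlier inequality of the type of Theorem 1.

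Distribution-free comparisons of LRU with the best fixed cache go back to [Franaszek74], where, as we recall, a logarithmic loss of LRU is already observed. The analysis of [Kumar26] bounds the ratio of the two miss rates by $O(\ln^2j)$. We need such a comparison as a tool, and prove the version we use in Lemma 9.1.

We also use the standard representation by exponential clocks [Fill96] and the convexity of $MR$ [vandenBerg93]. Conditioning the clocks leads to rejective sampling [Hajek64]; see [Yu12] for ordering properties of its inclusion probabilities.

### (iii) Notation

Items are numbered so that $p_1\ge\dots\ge p_N$. We write

$$q_j=\sum_{i>j}p_i,\qquad H_j=\sum_{i=1}^j\frac1i,\qquad \Pi_j=MR[j]\cdot\Delta E[T_j],$$

$$s_j=\lceil\tfrac14\ln j\rceil+6\quad(j\ge1),\qquad s_0=6.$$

By convention $T_0=0$, $MR[0]=1$, and $MR[j]=0$ for $j\ge N$. In statements about all popularities, the finite size $N$ is allowed to vary.

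# 2. $Q_j$ Variable: Missing Popularity

### (i) Expectation formulas

Let $Q_j$ be the total popularity of the items that are not among the first $j$ distinct ones. Given those items, $T_{j+1}-T_j$ is geometric with parameter $Q_j$. Reading the requests backwards shows that the LRU content has the same law as the first $j$ distinct items. Hence, for $0\le j<N$,

$$\boxed{MR[j]=m_j:=E[Q_j],\qquad \Delta E[T_j]=d_j:=E[1/Q_j].}$$

The sequence $m_j$ is nonincreasing and $d_j$ is nondecreasing. From $Q_j\ge q_j$ and Jensen's inequality,

$$q_j\le 1/d_j\le m_j. \tag{1}$$

### (ii) Exponential clocks

Let item $i$ *arrive* at time $X_i$, where the $X_i$ are independent exponential variables of rates $p_i$. The order of arrival has the same law as the order of first appearance in the drawings.

Let $W(t)$ be the number of arrivals by time $t$, and $\tau_j$ the time of the $j$th arrival, with $\tau_0=0$. Given the past, $\tau_{j+1}-\tau_j$ is exponential of rate $Q_j$. Therefore

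$$d_j=\int_0^\infty\Pr[W(t)=j]\,dt,\qquad E[\tau_j]=\sum_{l<j}d_l=E[T_j].$$

For $j<N$, let $\sigma_j$ be a random time with density $\Pr[W(t)=j]/d_j$.

The definitions of $Q_j,q_j,m_j,d_j,\tau_j,\sigma_j$, and inequality (1), apply to any positive rates, whatever their sum. A superscript $(i)$ refers to the system in which item $i$ is deleted and the other rates are unchanged.

# 3. Relation between Waiting Time Expectation and Miss Rate

### (i) Uniform distribution

For EL, $Q_j=1-j/N$ is constant, so $\Pi_j=1$. Conversely, if $\Pi_j=1$ for some $1\le j<N$, then Jensen's inequality is an equality. All subsets of size $j$ then have the same probability, and the popularity is EL.

### (ii) General distribution

**Theorem 1.** *(a) For every popularity and $1\le j<N$,*

$$\boxed{MR[j+s_j]\cdot\Delta E[T_j]\le1\le MR[j]\cdot\Delta E[T_j].}$$

*(b) Let $0\le c<1/4$. For every sufficiently large $j$, some popularity satisfies*

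$$MR\big[j+\lceil c\ln j\rceil\big]\cdot\Delta E[T_j]>1.$$

Thus the smallest shift that works for all popularities is $(\frac14+o(1))\ln j$. If $MR$ is interpolated linearly, then $MR[x]\cdot\Delta E[T_j]=1$ holds exactly for some $x\in[j,j+s_j]$, however small the miss rate is. For caches of up to $10^{10}$ items, $s_j\le12$.

Part (a) is proved in Section 8, and part (b) in Section 11.

### (iii) Range of the product

**Theorem 2.** *Fix $j\ge1$. Every popularity with $N>j$ satisfies*

$$\boxed{1\le MR[j]\cdot\Delta E[T_j]<1+H_j.}$$

*Every value in $[1,1+H_j)$ is attained by a popularity with $N=j+1$ and $p_1<1/j$.*

In particular, a large cache and small probabilities do not ensure that $\Pi_j$ is close to 1. The proof is in Section 9.

### (iv) Error bounds without a shift

**Theorem 3.** *For every popularity and $1\le j<N$, the following hold.*

*(a) Written in terms of hit rates, the relation has relative error at most $s_j/j$:*

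$$1-MR[j]\le1-\frac1{\Delta E[T_j]}\le\Big(1+\frac{s_j}j\Big)(1-MR[j]).$$

*(b) For every integer $1\le r\le j$,*

$$\boxed{0\le1-\frac1{\Pi_j}\le\frac{s_j(1+H_j)}r\cdot\frac{q_{j-r}}{q_j}.}$$

*Consequently, along any sequence of popularities and sizes $j\to\infty$, one has $\Pi_j\to1$ provided that $q_{j-r}=O(q_j)$ for some $r\le j$ with $r/\ln^2j\to\infty$.*

*(c) The scale $\ln^2j$ is optimal. For each $C>0$ there is $\delta>0$ such that, for all large $j$ and $r=\lceil C\ln^2j\rceil$, some popularity has $q_{j-r}\le2q_j$ and $\Pi_j\ge1+\delta$.*

Parts (a) and (b) are proved in Section 9, and part (c) in Section 11.

### (v) Application: power-law popularities

Let $p_i$ be proportional to $i^{-a}$ with $a\ge0$, and let $2\le j<N$. Take $r=\min(\lfloor j/2\rfloor,N-j)$. For $j-r<i\le j$ we have $p_i\le2^ap_{i+r}$, so $q_{j-r}\le(1+2^a)q_j$. Theorem 3(b) gives

$$0\le1-\frac1{\Pi_j}\le\frac{(1+2^a)\,s_j(1+H_j)}{\min(\lfloor j/2\rfloor,\,N-j)}.$$

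For fixed $a$, the product therefore tends to 1 whenever $j\to\infty$ and $(N-j)/\ln^2j\to\infty$.

# 4. Working Set at the Expected Waiting Time

For real $t\ge1$, let $WS(t)=\sum_i\big(1-(1-p_i)^t\big)$.

**Theorem 4.** *(a) For every popularity and $1\le j\le N$,*

$$\boxed{j-1\le WS(E[T_j])\le j+\tfrac14\ln j+7.}$$

*(b) Let $c<1/8$. For every sufficiently large $j$, some popularity satisfies $WS(E[T_j])>j+c\ln j$.*

So $WS(E[T_j])/j\to1$ uniformly in the popularity, and the worst-case error is of order $\ln j$. Part (b) disproves the upper bound $WS(E[T_j])<j$ claimed in [Berthet17]. We neither prove nor disprove the lower bound $j-e^{-\gamma}$ claimed there, which is stronger than ours.

Part (a) is proved in Section 10, and part (b) in Section 11.

# 5. Conclusion

Under IRM, $1/\Delta E[T_j]$ always lies between two LRU miss rates whose cache sizes differ by $\frac14\ln j+O(1)$, and the constant $1/4$ is optimal. At equal sizes, the two quantities can differ by any factor in $[1,1+H_j)$.

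We have not optimized the additive constant 6. For the Working Set, the best coefficient of $\ln j$ lies between $1/8$ and $1/4$ and remains to be determined.

# 6. References

[Berthet17] C. Berthet, Contributions to the Generalized Coupon Collector and LRU Problems, arXiv:1706.05250, 2017.

[Fagin77] R. Fagin, Asymptotic miss ratios over independent references, *J. Comput. System Sci.* 14 (1977), 222–250.

[Fill96] J. A. Fill, L. Holst, On the distribution of search cost for the move-to-front rule, *Random Structures Algorithms* 8 (1996), 179–186.

[Flajolet92] P. Flajolet, D. Gardy, L. Thimonier, Birthday paradox, coupon collectors, caching algorithms and self-organizing search, *Discrete Appl. Math.* 39 (1992), 207–229.

[Franaszek74] P. A. Franaszek, T. J. Wagner, Some distribution-free aspects of paging algorithm performance, *J. ACM* 21 (1974), 31–39.

[Fricker12] C. Fricker, P. Robert, J. Roberts, A versatile and accurate approximation for LRU cache performance, arXiv:1202.3974, 2012.

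[Hajek64] J. Hájek, Asymptotic theory of rejective sampling with varying probabilities from a finite population, *Ann. Math. Statist.* 35 (1964), 1491–1523.

[Jiang18] B. Jiang, P. Nain, D. Towsley, On the convergence of the TTL approximation for an LRU cache under independent stationary request processes, *ACM TOMPECS* 3 (2018), arXiv:1707.06204.

[Kumar26] R. Kumar, R. Levin, J. Naor, D. Panigrahi, Stochastic caching via subset entropy, arXiv:2607.03947, 2026.

[vandenBerg93] J. van den Berg, D. Towsley, Properties of the miss ratio for a 2-level storage model with LRU or FIFO replacement strategy and independent references, *IEEE Trans. Comput.* 42 (1993).

[Yu12] Y. Yu, On the inclusion probabilities in some unequal probability sampling plans without replacement, *Bernoulli* 18 (2012), arXiv:1005.4107.

# 7. Appendix: Inequalities on Conditional Probabilities

### (i) Definitions

Consider arbitrary positive rates, of sum $\Lambda$. For $t>0$ put

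$$x_i=p_it,\qquad w_i=e^{x_i}-1,\qquad g_i=\frac{x_i}{1-e^{-x_i}}.$$

The number $g_i$ is an increasing function of $w_i$, and $\max(1,x_i)\le g_i\le1+x_i$.

Let $S_l=\sum_{|J|=l}\prod_{i\in J}w_i$, with $S_l=0$ for $l<0$ or $l>N$. Then

$$\Pr[W(t)=l]=e^{-\Lambda t}S_l,\qquad S_l=S_l^{(i)}+w_iS_{l-1}^{(i)}. \tag{2}$$

For $0\le l\le N$, define

$$\lambda_l=\frac{S_{l-1}}{S_l},\qquad \pi_l(i)=\frac{w_iS_{l-1}^{(i)}}{S_l},\qquad G_l=\sum_ig_i\pi_l(i).$$

Here $\pi_l(i)=\Pr[X_i\le t\mid W(t)=l]$, so $\sum_i\pi_l(i)=l$. Since $t\,dw_i/dt=g_iw_i$,

$$G_l=t\,\frac{d}{dt}\ln S_l. \tag{3}$$

For $l\le N-1$, (2) gives

$$\pi_l(i)=\frac{\lambda_l^{(i)}w_i}{1+\lambda_l^{(i)}w_i},\qquad 1-\pi_l(i)=\frac{S_l^{(i)}}{S_l}. \tag{4}$$

### (ii) Lemma 7.1

*(a) $\lambda_l$ and $\pi_l(i)$ are nondecreasing in $l$.*

*Moreover, for $1\le l\le N-1$:*

*(b) $\lambda_{l-1}^{(i)}\le\lambda_l\le\lambda_l^{(i)}$.*

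*(c) If $w_i\ge w_{i'}$, then $\lambda_l^{(i)}\ge\lambda_l^{(i')}$.*

*(d) $G_l^{(i)}\ge G_l-(g_i-1)$.*

Proof: Parts (a) to (c) are classical consequences of Newton's inequality $S_l^2\ge S_{l-1}S_{l+1}$. That inequality says that $\lambda_l$ is nondecreasing. The same holds for $\lambda_l^{(i)}$, so (a) follows from (4) and $\pi_N(i)=1$.

By (2),

$$\lambda_l=\frac{S_{l-1}^{(i)}+w_iS_{l-2}^{(i)}}{S_l^{(i)}+w_iS_{l-1}^{(i)}}.$$

This is a weighted mean of $\lambda_l^{(i)}$ and $\lambda_{l-1}^{(i)}$, which gives (b). For every $1\le l\le N$, the same formula gives

$$\frac{\partial\lambda_l}{\partial w_i}=\frac{S_{l-2}^{(i)}S_l^{(i)}-(S_{l-1}^{(i)})^2}{S_l^2}\le0.$$

The list of weights without $i$ is obtained from the list without $i'$ by lowering $w_i$ to $w_{i'}$. This gives (c).

By (a) in the system without $i$, and since every $g$ is at least 1, we have $G_l^{(i)}\ge G_{l-1}^{(i)}+1$. Differentiating the second identity of (2) gives

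$$G_l=(1-\pi_l(i))G_l^{(i)}+\pi_l(i)\big(g_i+G_{l-1}^{(i)}\big)\le G_l^{(i)}+\pi_l(i)(g_i-1),$$

which implies (d). QED

# 8. Appendix: Proof of $MR[j+s_j]\cdot\Delta E[T_j]\le1$

### (i) Lemma 8.1

*Consider arbitrary positive rates, and integers $0\le j<n\le N$ with $n-j\ge\frac14\ln n+5.5$. Then*

$$\Pr[\tau_n\le t]\le\Pr[\sigma_j\le t]\qquad\text{for all }t>0.$$

The inequality $n-j\ge\frac14\ln n+5.5$ holds for $n=j+s_j$. Indeed $\ln7<2$, while $n\le7j$ for $j\ge1$ and $n=6$ for $j=0$.

Proof: Put $k=n-1$ and $h=k-j$. Then

$$\tfrac14\ln n\le h-4.5,\qquad h\ge5. \tag{5}$$

Summing over the item that arrives $n$th, the density of $\tau_n$ is

$$e^{-\Lambda t}\sum_ip_iS_k^{(i)}=R(t)\Pr[W(t)=j],\qquad\text{where}\quad R(t)=\frac{\sum_ip_iS_k^{(i)}}{S_j}.$$

We shall prove that

$$R(t)\ge1/d_j\quad\Longrightarrow\quad R'(t)>0. \tag{6}$$

This suffices. By (6), once $R$ reaches $1/d_j$, it cannot go below that value again. The function $\Pr[\sigma_j\le t]-\Pr[\tau_n\le t]$ has derivative $\Pr[W(t)=j]\,(1/d_j-R(t))$, so it first increases and then decreases. It vanishes at $0$ and at $\infty$, and is therefore nonnegative.

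Fix $t$ with $R(t)\ge1/d_j$, and write $c_i=\lambda_k^{(i)}$. Let $z$ be the probability vector proportional to

$$(1-e^{-x_i})(1-\pi_k(i))=\frac{w_i}{(1+w_i)(1+c_iw_i)}=\frac{S_n}{S_k}\,e^{-x_i}\pi_n(i). \tag{7}$$

Write $\langle f\rangle=\sum_iz_if_i$, and set

$$u=\langle g\rangle,\qquad v=\min(u,4),\qquad \beta=\frac{G_k-G_j}h.$$

By Lemma 7.1(a), $(\pi_k-\pi_j)/h$ is a probability vector, and $\beta$ is the mean of $g$ under it. Thus $u,v,\beta\ge1$.

The numbers $p_iS_k^{(i)}$ are proportional to $g_iz_i$. So (3) and Lemma 7.1(d) give

$$\frac{tR'(t)}{R(t)}=\frac1u\sum_ig_iz_iG_k^{(i)}-G_j\ \ge\ h\beta-\frac{\langle g(g-1)\rangle}u. \tag{8}$$

We bound the last term from above, and then $\beta$ from below.

**Step 1: the second moment of $g$.** Since $\pi_n\ge\pi_k-\pi_j$ and $x_i\le g_i$, Jensen's inequality gives

$$\sum_i\pi_n(i)e^{-x_i}\ge\sum_i(\pi_k(i)-\pi_j(i))e^{-g_i}\ge he^{-\beta}.$$

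Put $L=\ln n+\beta\ge1$. By the last form in (7),

$$\langle e^{g-1}\rangle\le\langle e^x\rangle=\frac n{\sum_i\pi_n(i)e^{-x_i}}\le\frac{e^L}h.$$

For every real $g\ge1$ we have $(g-1)(g-L)\le(L+1)e^{g-L-1}$. This is clear if $g\le L$. If $y=g-L>0$, the left side is $(L-1)y+y^2$, and we use $y\le e^{y-1}$ and $y^2\le2e^{y-1}$. Averaging gives

$$\langle g(g-1)\rangle\le L(u-1)+\frac{L+1}h.$$

Since $\beta(h-1)>1$, it follows that

$$\frac{\langle g(g-1)\rangle}u\le L\Big(1-\frac{h-1}{hu}\Big)+\frac1{hu}<\beta+\Big(1-\frac{h-1}{hu}\Big)\ln n.$$

Now apply $1-1/y\le\min(y,4)/4$ with $y=hu/(h-1)$. This elementary inequality, which also underlies Kantorovich's inequality, is the source of the constant $1/4$. With (5), it gives

$$\Big(1-\frac{h-1}{hu}\Big)\ln n\le\frac{h(h-4.5)}{h-1}\,v\le(h-3.5)\,v.$$

Hence (8) implies

$$\frac{tR'(t)}{R(t)}>(h-1)\beta-(h-3.5)\,v. \tag{9}$$

**Step 2: comparison of $\beta$ with $u$.** Put

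$$\mu=\lambda_{j+1},\qquad \alpha=\max(1,\mu),\qquad \rho_i=\frac{\mu w_i}{1+\mu w_i},\qquad D_i=\pi_k(i)-\rho_i.$$

Lemma 7.1 and (4) give $c_i\ge\mu$ and $\pi_j(i)\le\rho_i\le\pi_{j+1}(i)$. Therefore

$$0\le D_i\le\pi_k(i)-\pi_j(i),\qquad \sum_iD_i\ge h-1.$$

Moreover, by (4) and (7),

$$D_i=\frac{(c_i-\mu)w_i}{(1+c_iw_i)(1+\mu w_i)}\ \propto\ z_i\,(c_i-\mu)\,\frac{1+w_i}{1+\mu w_i}.$$

Write the last expression as $z_i\psi_i\chi_i$, where $\chi_i=1$ if $\mu\le1$, and $\chi_i=(1+w_i)/(1+\mu w_i)$ if $\mu>1$. In both cases $1/\alpha\le\chi_i\le1$. In both cases $\psi_i$ is nonnegative and ordered like $w_i$, by Lemma 7.1(c) and because $(1+w)/(1+\mu w)$ is nondecreasing when $\mu\le1$.

Chebyshev's inequality for similarly ordered sequences now gives

$$\frac{\sum_iD_i(g_i-1)}{\sum_iD_i}\ge\frac1\alpha\cdot\frac{\langle\psi(g-1)\rangle}{\langle\psi\rangle}\ge\frac{u-1}\alpha.$$

Consequently

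$$h(\beta-1)=\sum_i(\pi_k(i)-\pi_j(i))(g_i-1)\ge\frac{(h-1)(u-1)}\alpha. \tag{10}$$

**Step 3: an upper bound on $\alpha$.** We claim that

$$\alpha^{h-1}\le2u. \tag{11}$$

This is trivial if $\mu\le1$, so let $\mu>1$. Then $\rho_i\le\mu w_i/(1+w_i)\le\mu x_i$, and

$$\sum_{i\le j}(1-\pi_k(i))\le\sum_{i\le j}(1-\pi_j(i))=\sum_{i>j}\pi_j(i)\le\sum_{i>j}\rho_i\le\mu tq_j.$$

We also have $\sum_{i>j}(1-e^{-x_i})\le tq_j$ and $S_k/S_j=(\lambda_{j+1}\cdots\lambda_k)^{-1}\le\mu^{-h}$. By (4) and (7),

$$tR(t)=\frac{S_k}{S_j}\,u\sum_i(1-e^{-x_i})(1-\pi_k(i))\le\mu^{-h}u\,(1+\mu)\,tq_j\le2u\,\mu^{1-h}\,tq_j.$$

On the other hand, $R(t)\ge1/d_j\ge q_j$, by the choice of $t$ and (1). This proves (11).

**Step 4: conclusion.** The function $(u-1)(2u)^{-1/(h-1)}$ is nondecreasing for $u\ge1$. So (10), (11) and $e^{-y}\ge1-y$ give

$$h(\beta-1)\ge(h-1)(v-1)\,8^{-1/(h-1)}\ge(v-1)(h-1-\ln8)\ge(v-1)(h-3.1).$$

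Multiplying by $1-1/h$ yields $(h-1)(\beta-1)\ge(v-1)(h-4.1)$, that is,

$$(h-1)\beta\ge(h-4.1)\,v+3.1.$$

By (9), $tR'(t)/R(t)>3.1-0.6\,v$. This is positive because $v\le4$, which proves (6). QED

### (ii) Proof of Theorem 1(a)

The right inequality is in (1). For the left one, let $n=j+s_j$. If $n\ge N$, then $MR[n]=0$. Otherwise Lemma 8.1 applies to each system with one item deleted.

An item that has at least $j$ predecessors after the deletion of $i$ also has at least $j$ predecessors before it. Hence $Q_j^{(i)}\le Q_j$, and $d_j^{(i)}\ge d_j$. Since $e^{-p_it}$ decreases in $t$, Lemma 8.1 gives

$$\begin{aligned}
\Pr[i\text{ is the }(j+1)\text{th arrival}]&=\int_0^\infty p_ie^{-p_it}\Pr[W^{(i)}(t)=j]\,dt\\
&=p_i\,d_j^{(i)}\,E\big[e^{-p_i\sigma_j^{(i)}}\big]\\
&\ge p_i\,d_j\,E\big[e^{-p_i\tau_n^{(i)}}\big]\\
&=p_i\,d_j\Pr[i\text{ is not among the first }n\text{ arrivals}].
\end{aligned}$$

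Summing over $i$ gives $1\ge d_j\,m_n$. QED

# 9. Appendix: Bounds on the Unshifted Product

### (i) Lemma 9.1

*For $1\le j<N$, one has $m_j<(1+H_j)\,q_j$.*

Proof: As in [Kumar26], we separate the head $i\le j$ from the tail $i>j$, and charge missing head items to tail arrivals. The tail contributes strictly less than $q_j$ to $m_j$.

Let $K(t)$ be the number of tail arrivals by time $t$. For $r\ge0$, put

$$\varphi_r(t)=\frac{E[\min(K(t),r)]}t=\frac1t\int_0^tE\Big[1_{K(s)<r}\sum_{i>j}p_i1_{X_i>s}\Big]ds.$$

The integrand is nonincreasing in $s$ and at most $q_j$. So $\varphi_r$ is nonincreasing and at most $q_j$. Also $\varphi_0=0$.

Condition on $X_1,\dots,X_j$, and sort these values as $y_1>\dots>y_j$. Put $Y=\max_{i\le j}p_iX_i$. The head item arriving at time $y_r$ has popularity at most $Y/y_r$. It has $j-r+K(y_r)$ predecessors, so it is absent from the first $j$ arrivals exactly when $K(y_r)\ge r$. The conditional contribution of the head is therefore at most

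$$Y\sum_{r=1}^j\frac{\Pr[K(y_r)\ge r]}{y_r}=Y\sum_{r=1}^j\big(\varphi_r(y_r)-\varphi_{r-1}(y_r)\big)\le Y\varphi_j(y_j)\le Yq_j.$$

Here we used $\varphi_{r-1}(y_r)\ge\varphi_{r-1}(y_{r-1})$ for $r\ge2$, and telescoped. Finally, $Y$ is the maximum of $j$ independent exponential variables of rate 1, so $E[Y]=H_j$. QED

### (ii) Proof of Theorem 2

By (1) and Lemma 9.1, $1\le m_jd_j\le m_j/q_j<1+H_j$.

The product $m_jd_j$ is unchanged when all rates are multiplied by a constant. Take $j$ items of rate 1 and one item of rate $\varepsilon\in(0,1]$. After normalization, $p_1<1/j$. The item of rate $\varepsilon$ arrives last with probability

$$\theta=\prod_{l=1}^j\frac l{l+\varepsilon}=1-\varepsilon H_j+O(\varepsilon^2).$$

In that case $Q_j=\varepsilon$, and otherwise $Q_j=1$. Thus

$$\Pi_j=(\theta\varepsilon+1-\theta)(\theta/\varepsilon+1-\theta).$$

This is continuous in $\varepsilon$, equals 1 at $\varepsilon=1$, and tends to $1+H_j$ as $\varepsilon\to0$. QED

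### (iii) Proof of Theorem 3(a) and (b)

The sequence $(m_l)_{l\ge0}$ is convex [vandenBerg93]; we include a short proof. For $l<N$, $m_l-m_{l+1}$ is the mean popularity of the $(l+1)$th arrival, and for $l\ge N$ it is zero. Given the first $l$ arrivals, the next two are $i$ then $i'$ with probability $p_ip_{i'}/(Q_l(Q_l-p_i))$. Of the two orders, the one starting with the more popular item is at least as likely. So the mean popularity is nonincreasing in $l$.

By Theorem 1(a) and convexity, for $1\le r\le j$,

$$0\le m_j-\frac1{d_j}\le m_j-m_{j+s_j}\le\frac{s_j}r\,(m_{j-r}-m_j).$$

Taking $r=j$ gives (a). For (b), divide by $m_j\ge q_j$ and use $m_{j-r}\le(1+H_j)q_{j-r}$. This last bound follows from Lemma 9.1, and is trivial when $r=j$. The convergence statement follows because $s_j(1+H_j)=O(\ln^2j)$. QED

# 10. Appendix: Bounds on the Working Set

We prove Theorem 4(a). Let $M(t)=E[W(t)]=\sum_i(1-e^{-p_it})$. For $t\ge1$ and $0<p<1$, the mean value theorem gives

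$$0\le e^{-pt}-(1-p)^t\le te^{-p(t-1)}\,\frac{p^2}2\le\frac p2.$$

Hence

$$M(t)\le WS(t)\le M(t)+\tfrac12. \tag{12}$$

From now on, $t=E[T_j]=E[\tau_j]$.

### (i) Lower bound

The function $M$ is concave, and $\tau_j\ge\tau_{j-1}^{(i)}$ for each $i$. Therefore

$$M(t)\ge E[M(\tau_j)]\ge\sum_i\Pr\big[X_i<\tau_{j-1}^{(i)}\big]=j-1,$$

because $X_i<\tau_{j-1}^{(i)}$ means that $i$ is among the first $j-1$ arrivals. Now apply (12).

### (ii) Upper bound

Let $V$ be the smallest integer $l\ge0$ such that $l+s_l>W(t)$. The sequence $l+s_l$ is increasing. By Lemma 8.1,

$$t\ge\sum_{l<N}\int_0^t\Pr[W(s)=l]\,ds=\sum_{l<N}d_l\Pr[\sigma_l\le t]\ge\sum_{l<N}d_l\Pr[W(t)\ge l+s_l]=E\Big[\sum_{l<V}d_l\Big].$$

(When $l+s_l>N$, the probability $\Pr[W(t)\ge l+s_l]$ is zero and the lemma is not needed.)

Since $d_l$ is nondecreasing and $\sum_{l<j}d_l=t$, we have $\sum_{l<V}d_l\ge t+d_{j-1}(V-j)$. Hence $E[V]\le j$.

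By the definition of $V$,

$$W(t)\le V+s_V-1\le V+\tfrac14\ln(1+V)+6.$$

Jensen's inequality gives $M(t)\le j+\frac14\ln(1+j)+6$. The result follows from (12) and $\frac14\ln2+\frac12<1$. QED

# 11. Appendix: Optimality through Two-Level Popularities

### (i) Construction

Take $A$ heavy items of rate 1 and $B$ light items of rate $\omega/B$. Normalizing the rates does not change $m_ld_j$, $M(E[\tau_j])$ or $q_A/q_j$.

Let $B\to\infty$, with $A$, $\omega$ and the indices fixed. In the *limit model*, the light arrivals form a Poisson process $K(t)$ of rate $\omega$. If $U(t)$ counts the heavy items that have not arrived by time $t$, then

$$W(t)=A-U(t)+K(t),\qquad Q_l=\omega+U(\tau_l),\qquad M(t)=A(1-e^{-t})+\omega t.$$

To justify the limit, note that after $a$ heavy and $b$ light arrivals, the two remaining total rates are $A-a$ and $\omega(1-b/B)$. The first $l$ arrivals have finitely many possible sequences of types. So $m_l$, $d_l$ and $E[\tau_l]$ converge to their values in the limit model. The function $M$ converges locally uniformly, and $q_A/q_j\to1$ for $j\ge A$.

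Thus the strict inequalities obtained below in the limit model also hold for a finite popularity, once $B$ is large enough.

### (ii) Limit law

Fix $\eta>0$. For large $j$, choose

$$\omega=\frac{\ln j}{\eta^2},\qquad A=j-\big\lfloor\omega\ln(j/\omega)-\omega\big\rfloor,\qquad t_0=\ln(A/\omega).$$

As $j\to\infty$, we have $t_0\sim\eta^2\omega$ and $j-A\sim\eta^{-2}\ln^2j$. Put $\Phi(y)=y+1-e^{-y}$, an increasing bijection of $\mathbb R$. Then

$$M(t_0)=j+O(1),\qquad M(t_0+y)=M(t_0)+\omega\,\Phi(y). \tag{13}$$

Let $\Psi=\Phi^{-1}$ and $F=1+e^{-\Psi}$, and let $Z$ be a standard normal variable.

For fixed $y$, the binomial variable $U(t_0+y)$ has mean $\omega e^{-y}$ and variance at most its mean. So $U(t_0+y)/\omega\to e^{-y}$ in probability. By monotonicity, this convergence is uniform on bounded intervals of $y$.

The Poisson variable $K(t_0+y)$ has variance $\omega(t_0+y)\sim\eta^2\omega^2$. By (13) and the central limit theorem, $(W(t_0+y)-j)/\omega$ converges in law to $\Phi(y)-\eta Z$.

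Let $l=l(j)$ be integers with $(l-j)/\omega\to b$. The events $\{\tau_l\le t_0+y\}$ and $\{W(t_0+y)\ge l\}$ coincide. Hence, in law,

$$\tau_l-t_0\to\Psi(b+\eta Z),\qquad\text{and then}\qquad Q_l/\omega\to F(b+\eta Z). \tag{14}$$

Apply Fatou's lemma to $Q_l/\omega$, and bounded convergence to $\omega/Q_j\le1$. This gives

$$\liminf_{j\to\infty}m_ld_j\ge E[F(b+\eta Z)]\cdot E[1/F(\eta Z)]. \tag{15}$$

We have $\Psi'=1/F$ and $F'=1/F-1$. All derivatives of positive order of $\Psi$, $F$ and $1/F$ are therefore polynomials in $1/F\in(0,1)$, and are bounded. At the origin,

$$\Psi=0,\qquad F=2,\qquad F'=-\tfrac12,\qquad \Psi''=F''=\tfrac18,\qquad (1/F)''=\tfrac1{32}. \tag{16}$$

### (iii) Proof of Theorem 1(b)

Take $l=j+\lceil c\ln j\rceil$, so that $b=c\eta^2$. By Taylor's formula and (16), as $\eta\to0$ the right side of (15) equals

$$\Big(2-\frac{c\eta^2}2+\frac{\eta^2}{16}\Big)\Big(\frac12+\frac{\eta^2}{64}\Big)+O(\eta^3)=1+\frac{\eta^2}4\Big(\frac14-c\Big)+O(\eta^3).$$

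Since $c<1/4$, we can fix $\eta$ so small that this exceeds 1. Then $m_ld_j>1$ for all large $j$. QED

### (iv) Proof of Theorem 3(c)

Take $\eta^2=1/(2C)$ and $l=j$. The variable $F(\eta Z)$ is not constant, so the right side of (15) equals $1+2\delta$ for some $\delta>0$. Hence $m_jd_j>1+\delta$ for large $j$.

Also $j-A\sim2C\ln^2j$, so $j-r\ge A$ for large $j$. For $B$ large enough, $q_{j-r}\le q_A\le2q_j$. QED

### (v) Proof of Theorem 4(b)

Let $1\le y\le t_0$. Since $\Phi(-y)\le-e^y$, (13) gives $j-M(t_0-y)\ge\omega e^y/2$ for large $j$. The variance of $W(t_0-y)$ is at most $\omega(t_0+e^y)$. By Chebyshev's inequality,

$$\Pr[\tau_j-t_0\le-y]\le\frac{4(t_0+e^y)}{\omega e^{2y}}\le C_\eta e^{-y},$$

where $C_\eta$ depends only on $\eta$. For $y>t_0$ this probability is zero.

The negative parts of $\tau_j-t_0$ are thus uniformly integrable. With Fatou's lemma for the positive parts, (14) and (16) give

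$$\liminf_{j\to\infty}\big(E[\tau_j]-t_0\big)\ge E[\Psi(\eta Z)]=\frac{\eta^2}{16}+O(\eta^3).$$

The function $\Phi$ is increasing, with $\Phi(0)=0$ and $\Phi'(0)=2$. So (13) yields

$$\liminf_{j\to\infty}\frac{M(E[\tau_j])-j}{\ln j}\ge\frac{\Phi\big(E[\Psi(\eta Z)]\big)}{\eta^2}=\frac18+O(\eta).$$

Fix $\eta$ so small that this exceeds $c$. For each large $j$, take $B$ large enough, normalize the rates, and apply (12). This gives $WS(E[T_j])>j+c\ln j$. QED
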